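# The Scale of PENSE: Implosion at a Positive Penalty Level in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalized S-estimators are used to fit linear models to high-dimensional data that may contain outliers. Their residual scale is needed to compute more efficient M-estimators, and it is known to be too small when predictors are numerous. We show that for the global minimizer defining PENSE, with Tukey's bisquare loss, this scale can vanish at a positive level of penalization, even without outliers. For the Ridge penalty and any design of full row rank, we give an explicit level, sharp in the worst case, below which the scale is zero for every response vector. (If the breakdown point is not a multiple of $1/n$, the scale is of relative order at most $n^{-1/2}$.) We then find the exact threshold for normal data with $o(n)$ relevant directions and many more independent irrelevant predictors than observations. In this model, with a Ridge penalty and bounded signal variance, the asymptotically best predictions are attained below the threshold. There, PENSE with a 50% breakdown point is only as accurate as optimally tuned classical Ridge applied to 7.1% of the sample. In the same model, with an $L_1$ component, a 50% breakdown point and a signal whose penalty is negligible, the limiting scale jumps from the true error scale to zero at an explicit penalty level.

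# 1 Introduction

Proteomic and genomic studies often record far more features than subjects, and some of the subjects are usually atypical. Regression methods for such data need to be both regularized and robust. They also need to estimate the scale of the errors, because the scale determines which residuals count as large.

S-estimators [1] minimize a robust scale of the residuals, and so deliver coefficients and scale together. Maronna [2] added a Ridge penalty to them, and Smucler and Yohai [3] considered Bridge penalties. Cohen Freue, Kepplinger, Salibián-Barrera and Smucler [4] introduced the Elastic Net version, PENSE, whose scale standardizes the residuals of a second estimator, PENSEM. They proved that PENSE has a high breakdown point, and that its scale is consistent when $p/n\to0$. They also observed that the scale is too small when $p/n$ is large. Following Maronna and Yohai [5], they multiply it by a correction factor.

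Such a correction presumes that the penalty keeps the scale positive. Without a penalty, the scale is zero as soon as enough observations can be fitted exactly, which is one reason for penalizing [2, 6]. For penalized least squares, any positive penalty prevents an exact fit. In this paper we ask whether the same holds for PENSE.

It does not. The scale can *implode* on a whole interval of penalty levels, on which the estimator no longer depends on the level. We locate the end of this interval for the worst-case response under a Ridge penalty, and for every Elastic Net penalty under a high-dimensional normal model. The interval is wide. For a Ridge penalty and a 50% breakdown point it ends where the residual scale of classical Ridge is still 89% of its root mean squared prediction error.

To our knowledge this phenomenon has not been described. Kepplinger and Wei [7] study jumps in the regularization path caused by non-convexity together with outliers. Werner [8] simulates interpolation of subsamples selected by robust methods. Our asymptotic arguments borrow from the theory of overparameterized regression. That many weak predictors replace a loss by its Moreau envelope is known for losses that are sums over observations [9, 10]. For least squares, their action as an implicit Ridge penalty is described in [11, 12], and the $L_1$ cost of fitting noise in [13]. The new ingredients here are a rounding argument for the M-scale, which is not such a sum, and sharp inequalities for the cost of reducing it.

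Section 2 fixes the definitions. Section 3 treats finite samples and Section 4 the normal model. Section 5 concludes, and the proofs are collected in Section 6.

# 2 The scale of PENSE and exact fits

Let $\mathbf y\in\mathbb R^n$ be the response and $\mathbf X$ the $n\times p$ design. Throughout, $Z\sim N(0,1)$, the breakdown parameter $\delta\in(0,1/2]$ is fixed, and

$$\rho(v)=1-(1-v^2/c^2)_+^3,$$

with $c$ chosen so that $\mathbb E\rho(Z)=\delta$. As in [3], the M-scale of $\mathbf r\in\mathbb R^n$ is

$$\hat\sigma(\mathbf r)=\inf\Big\{s>0:\ \frac1n\sum_{i=1}^n\rho(r_i/s)\le\delta\Big\}. \tag{1}$$

If $\hat\sigma(\mathbf r)>0$, the average in (1) equals $\delta$ at $s=\hat\sigma(\mathbf r)$. For $\lambda>0$ and $\alpha\in[0,1]$, PENSE is a global minimizer $\hat{\boldsymbol\beta}_\lambda$ of

$$\mathcal L(\boldsymbol\beta)=\hat\sigma(\mathbf y-\mathbf X\boldsymbol\beta)^2+\lambda P_\alpha(\boldsymbol\beta),\qquad P_\alpha(\boldsymbol\beta)=\tfrac12(1-\alpha)\|\boldsymbol\beta\|^2+\alpha\|\boldsymbol\beta\|_1. \tag{2}$$

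A minimizer exists because $\hat\sigma$ is lower semicontinuous, and our results hold for every minimizer. We write $\hat\sigma_\lambda=\hat\sigma(\mathbf y-\mathbf X\hat{\boldsymbol\beta}_\lambda)$. The *classical* estimators use the root mean square in place of $\hat\sigma$ in (2).

The M-scale is zero exactly when at least $h=\lceil n(1-\delta)\rceil$ residuals vanish. A *trimmed interpolator* is a vector with the smallest penalty among those that fit at least $h$ observations exactly.

**Lemma 2.1.** *If $\lambda_1<\lambda_2$, then $\hat\sigma_{\lambda_1}\le\hat\sigma_{\lambda_2}$. If $\hat\sigma_\lambda=0$, then $\hat{\boldsymbol\beta}_\lambda$ is a trimmed interpolator.*

*Proof.* Divide the two optimality inequalities by $\lambda_1$ and $\lambda_2$, respectively, and add them. This gives $(\hat\sigma^2_{\lambda_1}-\hat\sigma^2_{\lambda_2})(1/\lambda_1-1/\lambda_2)\le0$. The second claim is immediate from (2). □

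The levels at which the scale vanishes therefore form an interval starting at zero, possibly empty. Its length will be described by the constants

$$\theta_*=\frac{\delta}{(1-\delta)v_\delta^2},\qquad e=\mathbb E\big[Z^2\,1\{|Z|\le q\}\big],\qquad \theta_c=\frac{3q^2}{c^2e}, \tag{3}$$

where $\rho(v_\delta)=\delta$ and $\mathbb P(|Z|>q)=\delta$. The number $e$ is the normal efficiency of Least Trimmed Squares [14] with trimming proportion $\delta$.

**Table 1:** Values of the constants in (3).

| $\delta$ | $c$ | $e$ | $\theta_*$ | $\theta_c$ |
|---|---|---|---|---|
| 0.50 | 1.548 | 0.0713 | 2.024 | 7.989 |
| 0.25 | 2.937 | 0.2764 | 0.423 | 1.665 |
| 0.10 | 5.182 | 0.5607 | 0.120 | 0.539 |

# 3 Implosion in finite samples

The first result needs no model for the response.

**Theorem 3.1.** *Let $\alpha=0$, suppose that $\mathbf X\mathbf X^\intercal\succeq\kappa\mathbf I$ with $\kappa>0$, and put $\theta=n\lambda/(2\kappa)$.*

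*i) If $\theta<\theta_*$ and $n\delta$ is an integer, then $\hat\sigma_\lambda=0$ for every $\mathbf y$.*

*ii) If $\theta<\theta_*$, then for every $n$ and $\mathbf y$ we have $\hat\sigma_\lambda\le C\hat\sigma(\mathbf y)/\sqrt n$, where $C$ depends only on $\theta$ and $\delta$.*

*iii) If $\theta>\theta_*$, $\mathbf X\mathbf X^\intercal=\kappa\mathbf I$ and $\mathbf y=(1,\dots,1)^\intercal$, then $\hat\sigma_\lambda>0$.*

The proof, in Section 6.1, rests on the following idea. At a fit with scale $s>0$, the numbers $1-\rho(r_i/s)$ add up to $n(1-\delta)$, so they describe a fractional subsample. Rounding it to an actual subsample, and fitting that subsample exactly, raises the penalty by at most a multiple of $s^2$. It also removes the entire loss $s^2$.

The level $2\kappa\theta_*/n$ need not tend to zero. For independent standard normal predictors with $p/n\to\gamma>1$, we can take $\kappa/n\to(\sqrt\gamma-1)^2$. Since part i) holds for every response, it also holds with an unpenalized intercept: one subtracts the fitted intercept from $\mathbf y$.

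# 4 Sharp thresholds under the normal model

We now consider a stylized version of the latent factor designs simulated in [4]. Write $\mathbf x_i=(\mathbf x_{i1},\mathbf x_{i2})$ and $\boldsymbol\beta=(\mathbf b,\boldsymbol\gamma)$. We use the following conditions.

G0. The observations are i.i.d. and $y_i=\mathbf x_{i1}^\intercal\mathbf b_0+\varepsilon_i$. Here $\mathbf x_{i1}\sim N(\mathbf 0,\boldsymbol\Sigma)$, $\mathbf x_{i2}\sim N_d(\mathbf 0,\mathbf I)$ and $\varepsilon_i\sim N(0,\sigma^2)$ are independent, and $\sigma>0$ is fixed.

D0. The rank $k$ of $\boldsymbol\Sigma$ satisfies $k/n\to0$, and $d/n\to\infty$.

B0. The signal variance $\|\mathbf b_0\|_{\boldsymbol\Sigma}^2=\mathbf b_0^\intercal\boldsymbol\Sigma\mathbf b_0$ is bounded.

B1. $\lambda P_\alpha(\mathbf b_0)\to0$.

Both $\boldsymbol\Sigma$ and $\mathbf b_0$ may depend on $n$. The mean squared prediction error is

$$\mathrm{MSPE}(\boldsymbol\beta)=\sigma^2+\|\mathbf b-\mathbf b_0\|^2_{\boldsymbol\Sigma}+\|\boldsymbol\gamma\|^2 .$$

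## 4.1 The cost of reducing the scale

The irrelevant predictors can move the residual vector in any direction. What matters is how far a normal sample must be moved to bring its M-scale down to $s$. Define

$$a(s)^2=\inf\big\{\mathbb E(Z-R)^2:\ \mathbb E\rho(R/s)\le\delta\big\},\qquad s\ge0. \tag{4}$$

The infimum is over joint distributions of $(Z,R)$, and $\rho(r/0)$ means $1\{r\ne0\}$. The corresponding function for the root mean square is $(1-s)_+$, which decreases linearly at zero. The function $a$ is instead flat there.

**Theorem 4.1.** *i) The function $a$ is continuous and nonincreasing, positive on $[0,1)$ and zero on $[1,\infty)$, with $a(0)^2=e$.*

*ii) For every $s>0$ we have $a(s)^2>e-s^2/\theta_c$. Moreover, $a(s)^2=e-s^2/\theta_c+O(s^4)$ as $s\to0$.*

*iii) If $\delta=1/2$, then $a(s)>\sqrt e\,(1-s^2)$ for $0<s<1$.*

This theorem is proved in Section 6.2, and its consequences below in Section 6.3.

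## 4.2 The Ridge penalty

Let

$$m(\theta)=\min_{s\ge0}\{s^2+\theta a(s)^2\},\qquad \mathcal R(\zeta)=\zeta^2\,\mathbf b_0^\intercal\boldsymbol\Sigma(\boldsymbol\Sigma+\zeta\mathbf I)^{-2}\mathbf b_0 .$$

By Theorem 4.1, $m(\theta)=\theta e$ for $\theta\le\theta_c$, and $m(\theta)<\theta e$ otherwise. The function $\mathcal R$ is the squared bias of population Ridge regression, and it is nondecreasing.

**Theorem 4.2.** *Assume [G0], [D0] and [B0]. Let $\alpha=0$ and $\theta=n\lambda/(2d)$, and fix $\eta\in(0,\theta_c)$.*

*i) $\sup_{\theta\le\theta_c}\hat\sigma_\lambda\xrightarrow{P}0$. With probability tending to one, $\inf_{\theta\ge\theta_c+\eta}\hat\sigma_\lambda$ exceeds a positive constant.*

*ii) Along sample sizes for which $n\delta$ is an integer, $\mathbb P(\hat\sigma_\lambda=0\text{ for all }\theta\le\theta_c-\eta)\to1$.*

*iii) Uniformly in $\lambda>0$,*

$$\mathrm{MSPE}(\hat{\boldsymbol\beta}_\lambda)=\sigma^2+\mathcal R\Big(\frac dn\,\frac{\theta}{m(\theta)}\Big)+o_P(1).$$

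One might hope that tuning for prediction avoids the imploded range. The next result shows that it can lead directly into it.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2,*

$$\inf_{\lambda>0}\mathrm{MSPE}(\hat{\boldsymbol\beta}_\lambda)=\sigma^2+\mathcal R\big(d/(en)\big)+o_P(1).$$

*The same formula holds for optimally tuned classical Ridge computed from $\lfloor en\rfloor$ observations. Suppose further that all nonzero eigenvalues of $\boldsymbol\Sigma$ equal $\ell d/n$ and that $\|\mathbf b_0\|_{\boldsymbol\Sigma}=B$, for constants $\ell,B>0$. Then every data-driven $\hat\lambda$ that attains the infimum up to $o_P(1)$ satisfies $\hat\sigma_{\hat\lambda}\xrightarrow{P}0$.*

In the last setting, the smallest excess prediction error is $B^2/(1+e\ell)^2$ for PENSE. For classical Ridge on the full sample it is $B^2/(1+\ell)^2$. As $\ell$ grows their ratio tends to $1/e^2$, which is about 13 for $\delta=1/4$ and 197 for $\delta=1/2$.

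## 4.3 Penalties with an $L_1$ component

When $\alpha>0$, the price of moving the residuals is asymptotically linear in the distance. The relevant constant becomes

$$\vartheta_c=\inf_{0<s\le1}\frac{s^2}{\sqrt e-a(s)} .$$

Theorem 4.1 ii) gives $\theta_c\sqrt e\le\vartheta_c\le2\theta_c\sqrt e$, so $\vartheta_c$ is positive.

**Theorem 4.4.** *Assume [G0], [D0] and [B1], fix $\alpha\in(0,1]$, and suppose that*

$$\vartheta_n=\frac{\lambda\alpha}{\sigma}\sqrt{\frac{n}{2\log(d/n)}}\ \to\ \vartheta\in(0,\infty).$$

*i) $\mathrm{MSPE}(\hat{\boldsymbol\beta}_\lambda)\xrightarrow{P}\sigma^2$, and the distance from $\hat\sigma_\lambda/\sigma$ to the set of minimizers of $s^2+\vartheta a(s)$ tends to zero in probability.*

*ii) If $\vartheta<\vartheta_c$, then $\hat\sigma_\lambda\xrightarrow{P}0$. If $\vartheta>\vartheta_c$, then $\hat\sigma_\lambda$ exceeds a positive constant with probability tending to one.*

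*iii) If $\delta=1/2$, then $\vartheta_c=1/\sqrt e\approx3.744$ and*

$$\hat\sigma_\lambda\xrightarrow{P}\begin{cases}0,&\vartheta<\vartheta_c,\\ \sigma,&\vartheta>\vartheta_c.\end{cases}$$

For the classical Elastic Net, the same proof gives the limiting residual scale $\sigma\min(1,\vartheta/2)$. Thus, for $\delta=1/2$ and $2<\vartheta<3.74$, the classical residual scale is consistent while that of PENSE tends to zero.

# 5 Conclusions

A positive penalty does not protect the scale of PENSE from imploding. Below the thresholds found here, no bounded correction factor recovers the error scale. When the scale is exactly zero, the objective function of PENSEM is not defined. The breakdown point in [4] does not detect this, since it concerns unbounded coefficients.

Theorem 4.4 also indicates a remedy. Under its assumptions, the predictions are consistent on both sides of the threshold. Held-out residuals are conditionally i.i.d. normal with variance equal to the MSPE. Hence the M-scale of cross-validated residuals, with a fixed number of equal folds, is consistent for $\sigma$ even when $\hat\sigma_\lambda$ tends to zero.

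Our results concern the global minimizer of (2), before the rescaling for double penalization used in [4]. We make no claim about the local minima that a reweighting algorithm may return. In the range of Theorem 3.1 i), a computed solution with positive scale is certainly not the global minimizer. Theorem 4.4 requires $\log(d/n)\to\infty$, so its limit may be approached slowly. The exact thresholds for normal data with $p$ proportional to $n$ are not determined here.

# 6 Technical Appendix

## 6.1 Finite samples

Let $T(\mathbf u)$ denote the sum of the $h$ smallest values of $u_i^2$.

**Lemma 6.1.** *Suppose that $\mathbf X\mathbf X^\intercal\succeq\kappa\mathbf I$ with $\kappa>0$. Let $\boldsymbol\beta=\mathbf X^\intercal\boldsymbol\nu$, $\mathbf r=\mathbf y-\mathbf X\boldsymbol\beta$ and $\mathbf u=\mathbf r+\kappa\boldsymbol\nu$. Then some $\boldsymbol\beta'$ fits $h$ observations exactly and satisfies*

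$$\|\boldsymbol\beta'\|^2\le\|\boldsymbol\beta\|^2+\{T(\mathbf u)-\|\mathbf u-\mathbf r\|^2\}/\kappa .$$

*Proof.* Write $\mathbf X\mathbf X^\intercal=\kappa\mathbf I+\mathbf B\mathbf B^\intercal$. Then $\mathbf y=\mathbf u+\mathbf B\mathbf B^\intercal\boldsymbol\nu$ and $\|\boldsymbol\beta\|^2=\|\mathbf u-\mathbf r\|^2/\kappa+\|\mathbf B^\intercal\boldsymbol\nu\|^2$.

Let $H$ index the $h$ smallest $|u_i|$, and let $\mathbf u_H$ equal $\mathbf u$ on $H$ and zero elsewhere. For the design $[\sqrt\kappa\,\mathbf I,\mathbf B]$, the vector $(\mathbf u_H/\sqrt\kappa,\mathbf B^\intercal\boldsymbol\nu)$ fits the observations in $H$. Its squared norm is $T(\mathbf u)/\kappa+\|\mathbf B^\intercal\boldsymbol\nu\|^2$. The smallest norm of an exact fit depends on the design only through the Gram matrix of its rows, and this design has the same Gram matrix as $\mathbf X$. □

For $\alpha=0$, every minimizer of (2) lies in the row space of $\mathbf X$. Comparing it with $\boldsymbol\beta'$ shows that its scale $s$ satisfies

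$$s^2\le\frac{\lambda}{2\kappa}\{T(\mathbf u)-\|\mathbf u-\mathbf r\|^2\}. \tag{5}$$

For $\chi\in[0,1)$, the Cauchy–Schwarz inequality gives

$$\chi u^2-(u-r)^2\le\frac{\chi}{1-\chi}\,r^2. \tag{6}$$

We also allow $\chi=1$ when $r=0$, reading the right side as zero. If $\sum\chi_i=h$, then $T(\mathbf u)\le\sum\chi_iu_i^2$, so (5) and (6) yield

$$s^2\le\frac{\lambda}{2\kappa}\sum_{i=1}^n\frac{\chi_i}{1-\chi_i}\,r_i^2. \tag{7}$$

For $\chi=1-\rho(r/s)$ and $|r|\le cs$ we have $r^2=c^2s^2(1-\chi^{1/3})$. Hence, for every $r$,

$$\frac{\chi}{1-\chi}\,r^2\le c^2s^2g(\chi),\qquad g(\chi)=\frac{\chi}{1+\chi^{1/3}+\chi^{2/3}}\le\frac13. \tag{8}$$

The function $g$ is concave, because $3g$ is the harmonic mean of the concave functions $\chi$, $\chi^{2/3}$ and $\chi^{1/3}$. Also, $c^2g(1-\delta)=1/\theta_*$.

*Proof of Theorem 3.1.* For i) and ii), suppose that $s=\hat\sigma_\lambda>0$ and put $\rho_i=\rho(r_i/s)$, so that $\sum\rho_i=n\delta$. By (8) and Jensen's inequality,

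$$\sum_i\frac{1-\rho_i}{\rho_i}\,r_i^2\le\frac{ns^2}{\theta_*}. \tag{9}$$

i) Take $\chi_i=1-\rho_i$ in (7). Then $s^2\le(\theta/\theta_*)s^2$, a contradiction.

ii) Let $I=\{i:|r_i|<cs\}$, $j=|I|-h$ and $f=h-n(1-\delta)\in[0,1)$. Then $\sum_I\rho_i=j+f$, so $j\ge0$. On $I$ we have $r_i^2\le c^2s^2\rho_i$.

If $j\ge1$, take $\chi_i=1-j\rho_i/(j+f)$ on $I$ and $\chi_i=0$ elsewhere. These numbers add up to $h$, and for $i\in I$ with $r_i\ne0$,

$$\frac{\chi_i}{1-\chi_i}=\frac{1-\rho_i}{\rho_i}+\frac{f}{j\rho_i}.$$

Now (7) and (9) give $1\le\theta(1/\theta_*+c^2/j)$. In all cases, therefore, $j\le j_0=c^2\theta/(1-\theta/\theta_*)$ and $\|\mathbf r_I\|^2\le c^2s^2(j_0+1)$.

The residuals in $I$ can be made zero by adding to $\hat{\boldsymbol\beta}_\lambda$ a vector of norm at most $\|\mathbf r_I\|/\sqrt\kappa$. Comparison with $\boldsymbol\beta=\mathbf 0$ gives $s^2+\lambda\|\hat{\boldsymbol\beta}_\lambda\|^2/2\le\hat\sigma(\mathbf y)^2$. Optimality thus implies

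$$s^2\le2\hat\sigma(\mathbf y)\sqrt{\theta/n}\,\|\mathbf r_I\|+\theta\|\mathbf r_I\|^2/n .$$

Insert the bound on $\|\mathbf r_I\|$, divide by $s$, and use $s\le\hat\sigma(\mathbf y)$.

iii) A fit with zero scale has objective at least $\theta(1-\delta)$. A fit of smallest norm with all residuals equal to $t$ has objective $t^2/v_\delta^2+\theta(1-t)^2$. Its minimum over $t$ is $\theta/(1+\theta v_\delta^2)$, which is less than $\theta(1-\delta)$ when $\theta>\theta_*$. □

## 6.2 The cost of reducing the scale

In this section integrals without limits are over $[0,\infty)$, and $\varphi$ is the density of $|Z|$. For $t=cs>0$ and $\mu>0$, put

$$f_t(r)=(1-r^2/t^2)_+^3,\qquad D(z)=\sup_r\{\mu f_t(r)-(z-r)^2\}\ge0 .$$

The constraint in (4) reads $\mathbb Ef_t(R)\ge1-\delta$. Therefore

$$a(s)^2\ge\mu(1-\delta)-\int D\varphi. \tag{10}$$

**Lemma 6.2.** *i) Let $F\ge\mu f_t$ be even, Lipschitz, compactly supported and nonincreasing on $[0,\infty)$. For every bounded nonincreasing weight $w\ge0$,*

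$$\int Dw\le\int(F+F'^2/4)\,w .$$

*ii) We have*

$$\int D\le\frac{16}{35}\mu t+\frac{128}{385}\frac{\mu^2}{t}\qquad\text{and}\qquad\int D<\frac23\Big(\mu+\frac{t^2}{9}\Big)^{3/2}.$$

*Proof.* i) For $z\ge0$, the supremum of $F(r)-(z-r)^2$ is attained in $[0,z]$. There this expression equals $F(z)+\int_r^z\{|F'(x)|-2(z-x)\}\,dx$. Hence

$$D(z)\le F(z)+\int_0^z\{|F'(x)|-2(z-x)\}_+\,dx .$$

Multiply by $w(z)$, use $w(z)\le w(x)$ in the last term, and integrate first over $z\ge x$.

ii) The first bound is i) with $F=\mu f_t$ and $w=1$. For the second, rescaling $z$, $r$ and $t$ by $\sqrt\mu$ reduces the problem to $\mu=1$.

Suppose first that $t\ge5/4$. Since $\frac23(1+t^2/9)^{3/2}\ge\frac23+t^2/9$, the first bound suffices if

$$\frac{t^3}{9}-\frac{16}{35}t^2+\frac23t-\frac{128}{385}>0 .$$

This cubic is increasing, because its derivative has negative discriminant. It exceeds $0.003$ at $t=5/4$.

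Now let $t<5/4$, and write $t^2=9x(1-x)$ with $0<x<1/4$. Put $r_0=t\sqrt x$ and $z_0=r_0+(1-x)^{3/2}$. The line $z_0-r$ is tangent to $\sqrt{f_t}$ at $r_0$. The function $\sqrt{f_t}$ is concave on $[0,t/\sqrt2]$, which contains $r_0$, and convex on $[t/\sqrt2,t]$. Moreover,

$$z_0-t=\sqrt{1-x}\,(1-\sqrt x)(1-2\sqrt x)>0 .$$

The line therefore lies above $\sqrt{f_t}$ on $[0,t]$.

Apply i) with $F=f_t$ on $[0,r_0]$ and $F(r)=(z_0-r)_+^2$ for $r\ge r_0$. This gives

$$\int D\le t\int_0^{\sqrt x}(1-v^2)^3dv+\frac9t\int_0^{\sqrt x}v^2(1-v^2)^4dv+\frac23(1-x)^{9/2}=\frac{2N(x)}{3\sqrt{1-x}},$$

where

$$N(x)=1+x-\tfrac{13}{5}x^2+\tfrac{37}{35}x^3-\tfrac{12}{35}x^4+\tfrac{4}{77}x^5\le1+x-\tfrac{327}{140}x^2 .$$

On the other hand, $1+t^2/9=1+x-x^2$ and $(1-x)(1+x-x^2)\ge(1-x^2)^2$. Thus

$$\sqrt{1-x}\,(1+t^2/9)^{3/2}\ge(1-x^2)(1+x-x^2)\ge1+x-\tfrac94x^2>N(x).\qquad\square$$

Taking $F=\mu f_t$ and $w=\varphi$ in Lemma 6.2 i), and optimizing (10) over $\mu$, we obtain for $0<s<1$

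$$a(s)^2\ge\frac{\Delta(s)^2}{V(s)},\qquad \Delta(s)=\mathbb E\rho(Z/s)-\delta>0,\qquad V(s)=\mathbb Ef_{cs}'(Z)^2. \tag{11}$$

*Proof of Theorem 4.1 ii).* Put $\epsilon=t^2/(3q^2)$, so that $e\epsilon=s^2/\theta_c$. The lower bound is trivial if $t\ge3q$. Otherwise take $\mu=q^2-t^2/9$ and define

$$G(z)=\{\mu-(1-\epsilon)z^2\}\,1\{z\le q\}-D(z).$$

By (10) and Lemma 6.2 ii),

$$a(s)^2-(1-\epsilon)e\ge\int G\varphi,\qquad\int G=\frac23q^3-\int D>0 .$$

The function $f_t$ is convex and nonincreasing in $r^2$, so it is a supremum of functions $A-Br^2$ with $B\ge0$. Hence $D$ is a supremum of functions $\mu A-\mu Bz^2/(1+\mu B)$, and is convex in $z^2$. On $[0,q]$, therefore, $G$ is concave in $z^2$ and $G(0)=0$. Beyond $q$ we have $G\le0$.

It follows that for some $z_1\in[0,q]$, $G\ge0$ to the left of $z_1$ and $G\le0$ to its right. Since $\varphi$ decreases, $\int G\varphi\ge\varphi(z_1)\int G\ge\varphi(q)\int G$. We conclude that

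$$a(s)^2\ge(1-\epsilon)e+\varphi(q)\Big(\frac23q^3-\int D\Big)>(1-\epsilon)e. \tag{12}$$

For the expansion, let $R=\epsilon Z$ if $|Z|\le q'$ and $R=Z$ otherwise. Write $e'=\mathbb E[Z^21\{|Z|\le q'\}]$. As $\rho(v)\le3v^2/c^2$,

$$\mathbb E\rho(R/s)\le\mathbb P(|Z|>q')+\epsilon e'/q^2 .$$

For small $\epsilon$, choose $q'=q+O(\epsilon)$ so that the right side equals $\delta$. Then $e'=e+\epsilon e+O(\epsilon^2)$, and $a(s)^2\le(1-\epsilon)^2e'=(1-\epsilon)e+O(\epsilon^2)$. □

*Proof of Theorem 4.1 i).* Monotonicity is clear, $R=Z$ is feasible for $s\ge1$, and (11) gives positivity. At $s=0$, $R$ must vanish with probability at least $1-\delta$. The cheapest choice is $R=Z1\{|Z|>q\}$, so $a(0)^2=e$. Continuity at zero follows from ii). For $0<s'<s$, replacing $R$ by $(s'/s)R$ shows that $a(s)\le a(s')\le a(s)+1-s'/s$. □

*Proof of Theorem 4.1 iii).* For $\delta=1/2$ we have, to the digits shown, $c^2=2.3952$, $q=0.67449$, $e=0.071326$ and $q^3\varphi(q)=0.19502$. In particular $2-c^2/(3q^2)>0.245$. We split $(0,1)$ into three ranges. In the first two we use (12), which gives

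$$a(s)^2-e(1-s^2)^2\ge es^2(0.245-s^2)+\varphi(q)\Big(\frac23q^3-\int D\Big). \tag{13}$$

*First range: $s^2\le0.245$.* The right side of (13) is positive.

*Second range: $\sqrt{0.245}\le s\le0.55$.* The first term on the right of (13) is at least $-0.00125$. Put $u=cs/q\ge1.135$. By the first bound in Lemma 6.2 ii), the second term is at least $q^3\varphi(q)J(u)$, where

$$J(u)=\frac23-\frac{128}{385u}-\frac{1328}{3465}u+\frac{208}{4455}u^3 .$$

The arithmetic–geometric mean inequality gives $J'>0.04$, and $J(1.135)>0.0069$. The second term therefore exceeds $0.0013$.

*Third range: $0.55\le s<1$.* We use (11). Let

$$L(x)=\mathbb E\exp(-c^2xB_1/2),\qquad M(x)=\mathbb E\exp(-c^2xB_2/2),$$

with $B_1\sim\mathrm{Beta}(3/2,3)$ and $B_2\sim\mathrm{Beta}(3/2,5)$. Substituting $z=csv$ in the integrals defining $\Delta'$ and $V$, and using $\Delta(1)=0$, we find

$$\Delta(s)=\sqrt{\tfrac2\pi}\,\frac{16c}{35}\int_s^1L(x^2)\,dx,\qquad V(s)=\sqrt{\tfrac2\pi}\,\frac{512}{385\,cs}\,M(s^2).$$

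Let $\bar L(s)$ be the average of $L(x^2)$ over $[s,1]$. It suffices to show that

$$H(s):=\frac{\Delta(s)^2}{e(1-s^2)^2V(s)}=C_0\,\frac{s}{(1+s)^2}\,\frac{\bar L(s)^2}{M(s^2)}>1,\qquad C_0=\sqrt{\tfrac2\pi}\,\frac{11c^3}{70e}=6.5163 .$$

The power series of $L$, $L'$ and $M$ alternate with decreasing terms on $[0,1]$, and nine terms give

$$L(1)=0.68972,\quad -L'(1)=0.23796,\quad M(1)=0.77087,\quad M(0.3)=0.92182 .$$

Both $L$ and $M$ are log-convex. Bound $\log L$ below by its tangent at 1 and apply Jensen's inequality. Bound $\log M$ above by its chord over $[0.3,1]$. This yields

$$\log\bar L(s)\ge\log L(1)+0.3449\,\frac{(1-s)(2+s)}{3},\qquad\log M(s^2)\le\log M(1)+0.2556\,(1-s^2).$$

Since $C_0L(1)^2/\{4M(1)\}>1.0052$, we obtain

$$\log H(s)\ge0.005+\log\frac{4s}{(1+s)^2}+(1-s)(0.204-0.026s).$$

The second derivative of the right side is at most $-1/(2s^2)+0.052<0$. The right side exceeds $0.002$ at $s=0.55$ and equals $0.005$ at $s=1$. By concavity it is positive throughout. □

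## 6.3 The normal model

We use three standard facts [15].

- An $L$-Lipschitz function of a standard normal vector deviates from its mean by more than $x$ with probability at most $2\exp\{-x^2/(2L^2)\}$.
- For $\eta\le1$, the unit sphere of $\mathbb R^j$ has an $\eta$-net with at most $(3/\eta)^j$ points.
- For $j\le N$, the singular values of an $N\times j$ standard normal matrix lie within $\sqrt j+x$ of $\sqrt N$, with probability at least $1-2\exp(-x^2/2)$.

Write $\mathbf X=[\mathbf X_1,\mathbf X_2]$ and define

$$\omega(\mathbf b)^2=\sigma^2+\|\mathbf b-\mathbf b_0\|^2_{\boldsymbol\Sigma},\qquad\mathbf g_{\mathbf b}=\frac{\mathbf y-\mathbf X_1\mathbf b}{\omega(\mathbf b)},\qquad a_n(\mathbf g,s)=\min_{\hat\sigma(\mathbf r)\le s}\frac{\|\mathbf g-\mathbf r\|}{\sqrt n}.$$

**Lemma 6.3.** *Under [G0] and [D0], the following hold in probability, uniformly in $\mathbf b$: the empirical distribution of $\mathbf g_{\mathbf b}$ converges weakly to $N(0,1)$, $\hat\sigma(\mathbf g_{\mathbf b})\to1$, and $\sup_{s\ge0}|a_n(\mathbf g_{\mathbf b},s)-a(s)|\to0$.*

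*Proof.* First let $\mathbf g\sim N_n(\mathbf 0,\mathbf I)$ and fix $s$. The quadratic Wasserstein distance $W_n$ between its empirical distribution and $N(0,1)$ tends to zero. The triangle inequality gives $a(s)\le a_n(\mathbf g,s)+W_n$.

Conversely, take a nearly optimal pair in (4), and replace $R$ by zero on an independent event of small probability. The constraint becomes strict and the cost increases by at most that probability. The law of large numbers for i.i.d. copies of this pair gives $a_n(\mathbf g,s)\le a(s)+o_P(1)$.

Next, $\mathbf g_{\mathbf b}=\mathbf G_1\mathbf w$ for a unit vector $\mathbf w$, where $\mathbf G_1$ is a single $n\times(k+1)$ standard normal matrix. The function $a_n(\cdot,s)$ and coordinate averages of Lipschitz functions are $O(n^{-1/2})$-Lipschitz. As $k=o(n)$, concentration and a union bound make their convergence uniform over an $\eta$-net. The bound $\|\mathbf G_1\|\le2\sqrt n$ extends it to the sphere.

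Applying this to the averages of $\rho(\cdot/(1\pm\eta))$ gives the claim about $\hat\sigma$. Uniformity in $s$ follows from monotonicity and Theorem 4.1 i). □

*Proof of Theorem 4.2.* We begin with iii). All eigenvalues of $\mathbf K=\mathbf X_2\mathbf X_2^\intercal$ are $d(1+o_P(1))$. The smallest penalty needed to produce fitted values $\mathbf z$ from $\mathbf X_2$ is $\lambda\mathbf z^\intercal\mathbf K^{-1}\mathbf z/2$. Hence, uniformly in $\mathbf b$ and $\theta$,

$$F_n(\mathbf b):=\min_{\boldsymbol\gamma}\Big\{\hat\sigma(\mathbf y-\mathbf X\boldsymbol\beta)^2+\frac\lambda2\|\boldsymbol\gamma\|^2\Big\}=(1+o_P(1))\,\omega(\mathbf b)^2\min_s\{s^2+\theta a_n(\mathbf g_{\mathbf b},s)^2\}.$$

The last minimum equals $(1+o_P(1))m(\theta)$, again uniformly. To see this, fix $\Theta$. For $\theta\le\Theta$, the error is $\theta\,o_P(1)$ by Lemma 6.3, while $m(\theta)\ge\theta m(\Theta)/\Theta$. For $\theta>\Theta$, both quantities lie between $m(\Theta)-o_P(1)$ and $1+o_P(1)$. Finally, $m(\Theta)\to1$ as $\Theta\to\infty$, by Theorem 4.1 i).

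Put

$$\zeta=\frac{\lambda}{2m(\theta)}=\frac dn\,\frac{\theta}{m(\theta)},\qquad Q(\mathbf b)=\omega(\mathbf b)^2+\zeta\|\mathbf b\|^2 .$$

The minimizer of $Q$ is $\mathbf b_\zeta=(\boldsymbol\Sigma+\zeta\mathbf I)^{-1}\boldsymbol\Sigma\mathbf b_0$. Since $\hat{\mathbf b}$ minimizes $F_n(\mathbf b)+\lambda\|\mathbf b\|^2/2$, we have $Q(\hat{\mathbf b})\le(1+o_P(1))Q(\mathbf b_\zeta)$. By [B0], $Q(\mathbf b_\zeta)\le Q(\mathbf 0)=O(1)$. Thus $\hat\omega=\omega(\hat{\mathbf b})$ is uniformly $O_P(1)$, and

$$\|\hat{\mathbf b}-\mathbf b_\zeta\|^2_{\boldsymbol\Sigma}\le Q(\hat{\mathbf b})-Q(\mathbf b_\zeta)=o_P(1).$$

As $m(\theta)\le\theta e$, also $\|\hat{\boldsymbol\gamma}\|^2\le2F_n(\hat{\mathbf b})/\lambda=O_P(n/d)$. Since $\|\mathbf b_\zeta-\mathbf b_0\|^2_{\boldsymbol\Sigma}=\mathcal R(\zeta)$, part iii) follows.

For i), let $\hat s=\hat\sigma_\lambda/\hat\omega$. The same approximations give, uniformly over bounded $\theta$,

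$$\hat s^2+\theta a(\hat s)^2\le m(\theta)+o_P(1). \tag{14}$$

If $\theta\le\theta_c$, then $a^2\le e$ and (14) imply $\hat s^2+\theta_c\{a(\hat s)^2-e\}\le o_P(1)$. By Theorem 4.1, the left side is continuous in $\hat s$, positive for $\hat s>0$, and tends to infinity with $\hat s$. Hence $\hat s\to0$ uniformly. At $\theta=\theta_c+\eta/2$ we have $m(\theta)<\theta e$, so (14) keeps $\hat s$ away from zero. Lemma 2.1 covers larger $\theta$.

For ii), by Lemma 2.1 it suffices to take $\theta=\theta_c-\eta/2$. Suppose that $s=\hat\sigma_\lambda>0$. Apply (5) to the design $\mathbf X_2$ and response $\mathbf y-\mathbf X_1\hat{\mathbf b}$, with $\kappa$ the smallest eigenvalue of $\mathbf K$.

The vector $\mathbf u$ differs from this response by $(\mathbf K-\kappa\mathbf I)\boldsymbol\nu$, whose norm is $o_P(1)\|\mathbf X_2\hat{\boldsymbol\gamma}\|=o_P(\sqrt n)$. By Lemma 6.3, the empirical distribution of $\mathbf u/\hat\omega$ tends to $N(0,1)$. The $h$-th smallest value $\mu$ of $u_i^2$ therefore satisfies $\mu/\hat\omega^2\to q^2$.

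With $\rho_i=\rho(r_i/s)$ we have $\sum\rho_i=n-h$, so

$$T(\mathbf u)-\|\mathbf u-\mathbf r\|^2=\sum_i\big\{\min(u_i^2,\mu)-\mu\rho_i-(u_i-r_i)^2\big\}.$$

Summands with $r_i=0$ are nonpositive. For the others we distinguish two cases.

- If $u_i^2\le\mu$, use $2u_ir_i-\mu\rho_i\le u_i^2r_i^2/(\mu\rho_i)$ and (8). The summand is at most $(u_i^2/\mu)\,c^2s^2/3$.
- If $u_i^2>\mu$, the summand equals $\mu(1-\rho_i)-(u_i-r_i)^2$. It is at most $c^2s^2/3$ by (6) and (8), and it is nonpositive when $|u_i|\ge\sqrt\mu+cs$.

Since $s\to0$ by i), the sum is at most $(nc^2s^2/3)\{e/q^2+o_P(1)\}$. Now (5) gives $1\le\theta/\theta_c+o_P(1)$, an event whose probability tends to zero. □

*Proof of Corollary 4.3.* The ratio $m(\theta)/\theta$ is nonincreasing, and it attains its maximum $e$ exactly when $\theta\le\theta_c$. Theorem 4.2 iii) gives the first formula.

The proof of that part also applies to classical Ridge, with $a(s)=(1-s)_+$ and $m(\theta)=\theta/(1+\theta)$. For $n'$ observations this gives $\zeta=(d/n')(1+\theta)$, whose infimum is $d/n'$.

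In the last setting, the excess error is $B^2/\{1+\ell m(\theta)/\theta\}^2+o_P(1)$. A nearly optimal choice thus has $\theta\le\theta_c+o_P(1)$, and the argument following (14) applies. □

For $\alpha>0$ we need Gordon's comparison theorem [16]. Let $U_{ij}$ and $V_{ij}$ be finite centered Gaussian arrays with equal variances. Suppose that $\mathbb EU_{ij}U_{il}\le\mathbb EV_{ij}V_{il}$, and that $\mathbb EU_{ij}U_{i'l}\ge\mathbb EV_{ij}V_{i'l}$ for $i\ne i'$. Then, for any constants $c_{ij}$, $\min_i\max_j(U_{ij}+c_{ij})$ is stochastically at least as large as $\min_i\max_j(V_{ij}+c_{ij})$.

Part i) of the next lemma uses this theorem in the manner of [10, 13]. Part ii) is a version of Gluskin's bound for Gaussian polytopes [17].

**Lemma 6.4.** *Assume [G0] and [D0], put $\tau=\sqrt{2\log(d/n)}$, and fix $\eta\in(0,1)$. With probability tending to one, the following hold.*

*i) For every $\boldsymbol\beta$, with $\Omega^2=\mathrm{MSPE}(\boldsymbol\beta)$,*

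$$\tau\|\boldsymbol\gamma\|_1/\sqrt n\ \ge\ \Omega\,\big\{a\big(\hat\sigma(\mathbf y-\mathbf X\boldsymbol\beta)/\Omega\big)-\eta\big\}.$$

*ii) With $\tau'=(1-\eta)\tau-1$, every $\mathbf z\in\mathbb R^n$ equals $\mathbf X_2\boldsymbol\gamma$ for some $\boldsymbol\gamma$ with $\|\boldsymbol\gamma\|_1\le\|\mathbf z\|/\tau'$ and $\|\boldsymbol\gamma\|\le\|\mathbf z\|/(\tau'\sqrt n)$.*

*Proof.* i) We have $\mathbf y-\mathbf X\boldsymbol\beta=\Omega\,\mathbf G\mathbf w$, where $\mathbf G=[\mathbf G_1,\mathbf X_2]$ is standard normal and $\mathbf w=(\mathbf w_1,\mathbf w_2)$ is a unit vector with $\mathbf w_2=-\boldsymbol\gamma/\Omega$. For fixed $s$, let

$$\Phi_s=\inf_{\|\mathbf w\|=1,\ \hat\sigma(\mathbf r)\le s}\ \max_{\|\mathbf v\|=1}\{\mathbf v^\intercal\mathbf G\mathbf w-\mathbf v^\intercal\mathbf r+\tau\|\mathbf w_2\|_1\}.$$

Compare $\mathbf v^\intercal\mathbf G\mathbf w+Z$ with $\mathbf g^\intercal\mathbf v+\mathbf h^\intercal\mathbf w$, where $Z$, $\mathbf g$ and $\mathbf h$ are standard normal and independent of each other and of $\mathbf G$. The difference of the covariances is $(1-\mathbf v^\intercal\mathbf v')(1-\mathbf w^\intercal\mathbf w')$. It is nonnegative, and vanishes when $\mathbf w=\mathbf w'$.

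By Gordon's theorem and approximation with finite index sets, $\Phi_s+Z$ is stochastically at least as large as

$$\sqrt n\,a_n(\mathbf g,s)+\min_{\|\mathbf w\|=1}\{\mathbf h^\intercal\mathbf w+\tau\|\mathbf w_2\|_1\}\ \ge\ \sqrt n\,a_n(\mathbf g,s)-\|\tilde{\mathbf h}\|.$$

Here $\tilde{\mathbf h}$ is $\mathbf h$ with its last $d$ coordinates soft-thresholded at $\tau$. We have

$$\mathbb E\|\tilde{\mathbf h}\|^2=k+1+d\,\mathbb E(|Z|-\tau)_+^2\le k+1+2n/\tau^3=o(n).$$

Hence $\Phi_s/\sqrt n\ge a(s)-o_P(1)$. Apply this on a fine finite grid of $[0,1]$ and take $\mathbf r=\mathbf G\mathbf w$. The claim follows because $a$ is continuous and vanishes beyond 1.

ii) For a fixed unit vector $\mathbf v$, count the coordinates of $\mathbf X_2^\intercal\mathbf v$ whose absolute value is at least $(1-\eta)\tau$. This count is binomial, with mean at least $N=n(d/n)^\eta$ for large $n$. By Chernoff's bound it is below $N/2$ with probability at most $\exp(-N/8)$.

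A $\sqrt{n/d}$-net of the sphere needs only $\exp\{o(N)\}$ points. With probability tending to one, the count is thus at least $5n$ on the whole net, and $\|\mathbf X_2\|\le2\sqrt d$. Moving from any unit vector to the nearest net point then changes at most $4n$ coordinates by more than 1. So every unit $\mathbf v$ gives at least $n$ coordinates of absolute value $\tau'$ or more.

Let $\Gamma=\{\boldsymbol\gamma:\|\boldsymbol\gamma\|_1\le1,\ \|\boldsymbol\gamma\|_\infty\le1/n\}$. The convex set $\mathbf X_2\Gamma$ has support function at least $\tau'$ in every direction, so it contains the ball of radius $\tau'$. Finally, $\|\boldsymbol\gamma\|^2\le1/n$ on $\Gamma$. □

*Proof of Theorem 4.4.* Let $m_1=\min_s\{s^2+\vartheta a(s)\}>0$, attained at $s_1$. Note that $\lambda\alpha=\sigma\vartheta_n\tau/\sqrt n$.

By Lemma 6.3, some $\mathbf r$ with $\hat\sigma(\mathbf r)\le\sigma s_1$ satisfies $\|\boldsymbol\varepsilon-\mathbf r\|/\sqrt n=\sigma a(s_1)+o_P(1)$. Take $\mathbf b=\mathbf b_0$, and take $\boldsymbol\gamma$ from Lemma 6.4 ii) with $\mathbf z=\boldsymbol\varepsilon-\mathbf r$. Then $\lambda\|\boldsymbol\gamma\|^2=O_P(1/(\tau\sqrt n))$. Using [B1], and since $\eta$ is arbitrary, we get

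$$\mathcal L(\hat{\boldsymbol\beta}_\lambda)\le\sigma^2m_1+o_P(1).$$

Now put $\Omega^2=\mathrm{MSPE}(\hat{\boldsymbol\beta}_\lambda)\ge\sigma^2$ and $\hat s=\hat\sigma_\lambda/\Omega$. By Lemma 6.4 i),

$$\mathcal L(\hat{\boldsymbol\beta}_\lambda)\ge\Omega^2\hat s^2+\sigma\vartheta_n\Omega\{a(\hat s)-o_P(1)\}\ge\sigma\Omega\{\hat s^2+\vartheta a(\hat s)-o_P(1)\}.$$

The last bracket is at least $m_1-o_P(1)$. The two bounds force $\Omega\to\sigma$ and $\hat s^2+\vartheta a(\hat s)\to m_1$, which proves i).

By the definition of $\vartheta_c$, zero is the only minimizer when $\vartheta<\vartheta_c$, and is not a minimizer when $\vartheta>\vartheta_c$. This gives ii).

For $\delta=1/2$, Theorem 4.1 iii) gives

$$s^2+\vartheta a(s)\ge s^2+\vartheta\sqrt e\,(1-s^2),\qquad0\le s\le1,$$

with equality at both endpoints. The unique minimizer is therefore $0$ if $\vartheta\sqrt e<1$, and $1$ if $\vartheta\sqrt e>1$. This proves iii). □

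# References

[1] P. Rousseeuw and V. J. Yohai. "Robust regression by means of S-estimators". In: *Robust and Nonlinear Time Series Analysis*. Springer, 1984, pp. 256–272.

[2] R. A. Maronna. "Robust ridge regression for high-dimensional data". In: *Technometrics* 53.1 (2011), pp. 44–53.

[3] E. Smucler and V. J. Yohai. "Robust and sparse estimators for linear regression models". In: *Computational Statistics & Data Analysis* 111 (2017), pp. 116–130.

[4] G. V. Cohen Freue, D. Kepplinger, M. Salibián-Barrera, and E. Smucler. "PENSE: A Penalized Elastic Net S-Estimator". Manuscript, 2017. Revised as "Robust elastic net estimators for variable selection and identification of proteomic biomarkers". In: *The Annals of Applied Statistics* 13.4 (2019), pp. 2065–2090.

[5] R. A. Maronna and V. J. Yohai. "Correcting MM estimates for 'fat' data sets". In: *Computational Statistics & Data Analysis* 54 (2010), pp. 3168–3173.

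[6] D. Kepplinger. "Robust variable selection and estimation via adaptive elastic net S-estimators for linear regression". In: *Computational Statistics & Data Analysis* 183 (2023). arXiv:2107.03325.

[7] D. Kepplinger and S. Wei. "Stable and robust hyper-parameter selection via robust information sharing cross-validation". arXiv:2409.12890.

[8] T. Werner. "Double descent for least-squares interpolation on contaminated data: A simulation study". 2026. arXiv:2605.21494.

[9] N. El Karoui, D. Bean, P. J. Bickel, C. Lim, and B. Yu. "On robust regression with high-dimensional predictors". In: *Proceedings of the National Academy of Sciences* 110.36 (2013), pp. 14557–14562.

[10] L. Zhou, F. Koehler, P. Sur, D. J. Sutherland, and N. Srebro. "A non-asymptotic Moreau envelope theory for high-dimensional generalized linear models". In: *Advances in Neural Information Processing Systems* 35 (2022). arXiv:2210.12082.

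[11] D. Kobak, J. Lomond, and B. Sanchez. "The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization". In: *Journal of Machine Learning Research* 21 (2020).

[12] A. Tsigler and P. L. Bartlett. "Benign overfitting in ridge regression". In: *Journal of Machine Learning Research* 24 (2023).

[13] G. Wang, K. Donhauser, and F. Yang. "Tight bounds for minimum $\ell_1$-norm interpolation of noisy data". In: *Proceedings of AISTATS* (2022).

[14] P. J. Rousseeuw. "Least median of squares regression". In: *Journal of the American Statistical Association* 79.388 (1984), pp. 871–880.

[15] R. Vershynin. "Introduction to the non-asymptotic analysis of random matrices". In: *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012, pp. 210–268.

[16] Y. Gordon. "Some inequalities for Gaussian processes and applications". In: *Israel Journal of Mathematics* 50 (1985), pp. 265–289.

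[17] E. D. Gluskin. "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces". In: *Mathematics of the USSR-Sbornik* 64 (1989), pp. 85–96.
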